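\documentclass[10pt,notitlepage,prl,twocolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\bm{w}}
\newcommand{\et}{\bm{\eta}}
\begin{document}
\title{When Copying Makes a Glass: Replica Symmetry Breaking in Large Classes of Coupled Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a class of $y$ binary perceptron students with $N$ weights each, trained with the perceptron cost on the same $\alpha N$ examples of a teacher and coupled ferromagnetically with strength $\gamma/y$. Such a coupling is normally used to avoid glassy states. We ask whether it can create them. For every $\alpha>0$ and every temperature $T>0$ we find a $\gamma_*<1$ such that, for $\gamma\ge\gamma_*$ and every sufficiently large fixed $y$, replica symmetry is broken: the overlap between two students, or that between two independent classes, fails to concentrate as $N\to\infty$. The relaxation time of Glauber dynamics is then at least of order $N$ sweeps. For $\gamma>1$ and $T\ge1$, a class size proportional to $T$ suffices. The same holds for smooth convex costs such as the logistic loss. For these we also prove a converse: if $\gamma<1$, there is a temperature above which classes of every size are replica symmetric. The proof of symmetry breaking plays the cavity equations against the restricted isometry property of the data.
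\end{abstract}
\maketitle

A simple way to improve a thermal learning algorithm is to run several copies on the same data and reward them for agreeing. This is the idea behind the robust ensemble~\cite{unreasonable} and replicated simulated annealing, which numerically comes close to the threshold of Belief Propagation in planted coloring~\cite{ART}. Catania, Decelle and Seoane~\cite{CDS} applied it to the binary teacher-student perceptron. They computed the replica symmetric (RS) phase diagram of $y$ coupled students, mainly at coupling $\gamma=1$, and concluded that the landscape becomes smoother as the class grows. They left replica symmetry breaking (RSB) in the coupled system, and the limit $y\to\infty$, for later work.

The usual question is which glassy states the coupling removes. Here we ask the opposite. Take a point of the phase diagram where a single student is expected to meet no difficulty, because the temperature is high or the examples are plentiful. Can imitation make the class glassy there?

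There are non-rigorous signs that coupling favors glassiness. The closest is due to Baldassi \textit{et al.}~\cite{subdominant}, who weighted each zero-error configuration by the $y$-th power of the number of solutions around it. In the regime with exponentially many solutions, they found that the RS entropy of this measure turns negative at large $y$. Cavity computations on sparse graphs show that coupling raises the glass temperature of random coloring~\cite{ART} and lowers the clustering threshold of hypergraph bicoloring~\cite{ABR}. Rigorous work on the binary perceptron includes the isolation of typical solutions~\cite{PX,GL} and a variational formula for the free energy of one perceptron with random patterns~\cite{OpenAI}. In inference, replica symmetry holds under Bayes-optimality~\cite{BP}, and RSB has been proved in a mismatched problem that reduces to the Sherrington-Kirkpatrick (SK) model~\cite{CCM}. We know of no proof of RSB for coupled perceptrons.

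In this paper we prove that at any coupling $\gamma\ge1$, including the value used in~\cite{CDS}, \emph{every} point with $\alpha>0$ and $T>0$ has broken replica symmetry once the class is large enough. As in the argument of Pastur and Shcherbina for the SK model~\cite{PS}, we assume that the overlaps concentrate and derive the consequences by the cavity method~\cite{Mezard,Talagrand}. Our contradiction is geometric, and needs no formula for the free entropy.

\textit{Model --} Let $N$ be odd and $M/N\to\alpha>0$. The inputs $\bm\xi^1,\dots,\bm\xi^M$ are independent and uniform in $\{\pm1\}^N$, and the teacher is $\w_0\in\{\pm1\}^N$. We absorb the labels into the patterns $\et^\mu=\operatorname{sign}(\w_0\cdot\bm\xi^\mu)\,\bm\xi^\mu$. Student $u\in\{1,\dots,y\}$ has weights $\w_u\in\{\pm1\}^N$, and its stabilities and energy are
\begin{equation}
\Delta_u^\mu=\frac{\et^\mu\cdot\w_u}{\sqrt N},\qquad H(\w_u)=\sum_{\mu=1}^MV(\Delta_u^\mu).
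\end{equation}
With $\beta=1/T$, the Gibbs measure $\av{\cdot}$ of~\cite{CDS} has weight
\begin{equation}
\exp\Big[-\beta\sum_uH(\w_u)+\frac\gamma y\sum_{u<v}\w_u\cdot\w_v\Big].\label{eq:gibbs}
\end{equation}
The cost $V$ is either the \emph{perceptron rule} $V(\Delta)=\max(-\Delta,0)$ of~\cite{CDS}, or a \emph{smooth cost}. By this we mean a nonconstant, nonnegative, nonincreasing, convex, 1-Lipschitz function with four bounded continuous derivatives, for instance $\log(1+e^{-\Delta})$. In both cases $\theta=-V'$ is nonincreasing, nonconstant and takes values in $[0,1]$. The limit $N\to\infty$ is always taken at fixed $y\ge2$.

\textit{Mean-field theory --} Let a prime denote a second class, drawn independently from~\eqref{eq:gibbs} with the same data. The order parameters are $R=\av{\w_1\cdot\w_0}/N$, $p=\av{\w_1\cdot\w_2}/N$ and $q=\av{\w_1\cdot\w_1'}/N$, and we put $D=p-q$. The RS ansatz gives each overlap a single value. In particular it requires the thermal variance
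\begin{equation}
\cV_N=\Var\Big(\frac{\w_1\cdot\w_2}{N}\Big)+\Var\Big(\frac{\w_1\cdot\w'_1}{N}\Big)
\end{equation}
to vanish as $N\to\infty$. By RSB we mean that it does not.

The RS theory rests on two effective laws, which we will derive from concentration alone. The first, $P_X$, describes the $y$ stabilities of one pattern with cavity stability $X$. Draw $x\sim\mathcal N(X,D)$, draw $\Delta_1,\dots,\Delta_y\sim\mathcal N(x,1-p)$ independently given $x$, and reweight by $e^{-\beta\sum_uV(\Delta_u)}$. The normalization is
\begin{equation}
e^{\Lambda(X)}=\E\,e^{-\beta\sum_uV(\Delta_u)}.\label{eq:Lambda}
\end{equation}
The second describes the $y$ weights $\bm\sigma_i=(w_{i,u})_u$ at one site. In terms of their average $m_i$, it is the Curie-Weiss law
\begin{equation}
\mathrm{CW}_{\Gamma,h}(\bm\sigma_i)\propto\exp\big[y\,(\Gamma m_i^2/2+h\,m_i)\big],\label{eq:CW}
\end{equation}
with an effective coupling $\Gamma$ and a Gaussian field $h$.

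\textit{Results --} Let $t_{\rm rel}$ be the inverse spectral gap of the heat-bath dynamics in which each of the $Ny$ weights is resampled at rate one, so that time is counted in sweeps. The Metropolis rule changes it by at most a factor two. Probabilities $\PP$ refer to the data, and ``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{thm:rsb}
Let $V$ be the perceptron rule or a smooth cost, and let $\alpha>0$ and $0<T<\infty$. There is $\gamma_*<1$ such that for every $\gamma\ge\gamma_*$ there is a $y_0$ with the following property. For every $y\ge y_0$,
\begin{align}
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\PP(\cV_N\le\varepsilon)&=0,\label{eq:main}\\
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\PP(t_{\rm rel}\le\varepsilon N)&=0.\label{eq:slow}
\end{align}
If $\gamma>1$ and $T\ge T_0>0$, one may take $y_0=CT$, where $C$ depends only on $V,\alpha,\gamma,T_0$.
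\end{theorem}

For $\gamma>1$ the glassy region therefore extends to temperatures at least proportional to $y$. The slowdown~\eqref{eq:slow} is caused by the data: without them the sites are independent and $t_{\rm rel}$ does not depend on $N$. The theorem also applies to classes that have learned almost perfectly. Indeed, for the perceptron rule, any $y$ and any $\gamma\ge0$, w.h.p.
\begin{equation}
1-R\le C\,(T/\alpha+\alpha^{-1/2})\label{eq:learn}
\end{equation}
with an absolute constant $C$ (Appendix~\ref{app:apriori}).

For smooth costs we can also show that the coupling is responsible for the glass.

\begin{theorem}\label{thm:rs}
Let $V$ be a smooth cost, $\alpha>0$ and $0\le\gamma<1$. There are $T_1$ and $C$ such that w.h.p., for all $T\ge T_1$ and all $y$, we have $t_{\rm rel}\le C$ and $\cV_N\le C/N$.
\end{theorem}

Thus, for smooth costs and $\gamma\ge0$, a positive temperature at which classes of all sizes are RS exists if and only if $\gamma<1$.

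We now outline the proof of Theorem~\ref{thm:rsb}, which is given in Appendices~\ref{app:apriori}--\ref{app:rsb}. Assume replica symmetry and put $b=y/T$. Call a site \emph{contested} if its averages $m_i,m_i'$ in two independent classes differ by a fixed amount, and let $\rho$ be the fraction of contested sites.

Sharing the data makes $\Gamma$ strictly larger than $\gamma$, uniformly in $y$. For $\gamma\ge1$ the law~\eqref{eq:CW} then has two phases, which coexist when $|h|\le1/y$. Since $h$ is of order $1/T$, this gives $\rho\gtrsim1/b$.

Next, let $\bm s\in\{0,\pm1\}^N$ record the sign of $m_i-m'_i$ on the contested sites. The convex cost suppresses fluctuations along each pattern, and the law $P_X$ says by how much:
\begin{equation}
\frac1M\sum_\mu\frac{\av{(\et^\mu\cdot\bm s)^2}}{N}\le\rho\,(1-c\,b\rho)+o(1).
\end{equation}
So the data matrix shortens $\bm s$ by a relative amount $b\rho$, which is at least of order one. But a random matrix is almost an isometry on \emph{all} sparse vectors~\cite{CT}, and cannot shorten one by a relative amount beyond order $\sqrt{\rho\log(2e/\rho)}$. For large $b$ these statements are incompatible.

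\textit{Discussion --} At the coupling of~\cite{CDS}, the RS ansatz fails for large classes throughout the positive-temperature phase diagram. An equilibrium theory of the limit $y\to\infty$ must therefore allow for RSB even close to the teacher. This does not conflict with the simulations of small classes in~\cite{CDS}, since our $y_0$ may be very large. Nor does it say that replicated annealing fails: by~\eqref{eq:learn}, a glassy class can generalize well. It shows that good learning and fast equilibration are separate properties of the robust ensemble.

Several questions remain. We have not identified the type of RSB, computed the free entropy, or shown that the barriers are extensive. Zero temperature and costs of superlinear growth are not covered. Finally, Theorem~\ref{thm:rs} uses smoothness, and we do not know how to prove it for the perceptron rule.

\appendix
\onecolumngrid

\section{A priori estimates}\label{app:apriori}

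In Appendices~\ref{app:apriori}--\ref{app:rsb} we fix $\beta_1,\gamma_1$ and assume $0<\beta\le\beta_1$, $1/2\le\gamma\le\gamma_1$ and $b=y\beta\ge1$. The positive constants $c,C$ depend only on $V,\alpha,\beta_1,\gamma_1$. In particular they do not depend on $y$ or $\beta$. Error terms that vanish as $N\to\infty$ may depend on all parameters.

By a gauge transformation we take $\w_0=\bm1=(1,\dots,1)$. The rows $\et^\mu$ of the data matrix $\Xi$ are then independent and uniform on $\{\et\cdot\bm1>0\}$, and even functions of a row are distributed as for a uniform sign vector. The Gibbs measure is symmetric in the students. The law of the data is symmetric in the sites and in the patterns.

For a density proportional to $e^{-U}$ we use the inequalities
\begin{equation}
\frac{(\E\,\partial_if)^2}{\E\,\partial_i^2U}\le\Var f\le\E\big[\nabla f\cdot(\nabla^2U)^{-1}\nabla f\big].\label{eq:CRBL}
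\end{equation}
The first (Cram\'er-Rao) follows from integration by parts and Cauchy-Schwarz. The second (Brascamp-Lieb~\cite{BL}) requires $\nabla^2U>0$. We also use the Hubbard-Stratonovich form of~\eqref{eq:gibbs}. A field $\bm z\in\mathbb R^N$ is drawn with density proportional to $e^{-U}$, where
\begin{equation}
U(\bm z)=\frac{y|\bm z|^2}{2\gamma}-y\log\sum_{\w}e^{\bm z\cdot\w-\beta H(\w)}.\label{eq:HS}
\end{equation}
Given $\bm z$, the students are independent with weight $e^{\bm z\cdot\w-\beta H(\w)}$.

\begin{lemma}\label{lem:apriori}
If $y\ge C$, the following hold w.h.p.

(a) $\|\Xi\|^2\le CN$.

(b) Let $\varphi(\rho)=C\rho^{3/2}\sqrt{\log(2e/\rho)}$. Every $\bm s\in\{0,\pm1\}^N$ satisfies $|\Xi\bm s|^2/(MN)\ge\rho_s-\varphi(\rho_s)$, where $\rho_s=|\bm s|^2/N$.

(c) $1-p\ge c$ and $D\ge c/y$.
\end{lemma}

\begin{proof}
(a) This is the standard bound for a matrix of independent signs~\cite{Vershynin}. Changing the signs of rows does not affect the norm.

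(b) For $|\bm s|^2=k\ge1$, the variable $Y=(\et\cdot\bm s)^2/k$ is nonnegative with $\E Y=1$ and $\E Y^2\le3$. Hence $\E e^{-\lambda Y}\le e^{-\lambda+3\lambda^2/2}$ for $\lambda\ge0$, and the mean of $M$ copies is below $1-t$ with probability at most $e^{-Mt^2/6}$. There are at most $(2eN/k)^k$ such vectors. Taking $Mt^2=12k\log(2eN/k)$ bounds the total failure probability by $\sum_{k\le N}(2eN/k)^{-k}\to0$.

(c) Let $\w_*$ minimize $H$, and flip each of its entries independently with a fixed small probability $\delta$. We claim that w.h.p. the mean energy of the result is at most $H(\w_*)+C\delta N$. For a smooth cost, each stability has mean $(1-2\delta)\Delta_*$ and variance at most $4\delta$. Its mean cost is at most $V(\Delta_*)+2\delta|\Delta_*|+2\delta\|V''\|_\infty$, and (a) gives the claim. For the perceptron rule take $\w_*=\bm1$, which has zero energy. With $e_N=\E|\bm\xi\cdot\bm1|/\sqrt N\in[1/2,1]$, every fixed $\w$ satisfies
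\begin{equation}
\E V(\Delta)=\tfrac12(\E|\Delta|-\E\Delta)=\tfrac12e_N\,(1-\w\cdot\bm1/N).\label{eq:meanV}
\end{equation}
The energy averaged over the flips is thus a sum of $M$ independent terms with mean $\delta e_N$ and second moment at most $1$. Chebyshev's inequality gives the claim.

Let $\mathsf h$ be the binary entropy and $Z$ the partition function. Using $y$ independent such perturbations in the Gibbs variational principle gives
\[
\log Z\ge\tfrac12\gamma(y-1)N-\beta yH(\w_*)+yN\big[\mathsf h(\delta)-2\gamma_1\delta-C\beta_1\delta\big].
\]
Fix $\delta$ so that the bracket is a constant $c_1>0$. The entropy of the Gibbs measure is at most that of $\w_1$ plus those of the vectors $(w_{i,1}w_{i,u})_i$, $u\ge2$. By subadditivity and concavity,
\[
\log Z\le\tfrac12\gamma(y-1)N-\beta yH(\w_*)+N\log2+yN\,\mathsf h\big((1-p)/2\big).
\]
For $y\ge2/c_1$ we get $\mathsf h((1-p)/2)\ge c_1/2$, and so $1-p\ge c$.

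Finally, let $f_i(\bm z)$ be the conditional mean of $w_{i,1}$ in~\eqref{eq:HS}. Then $\Cov(w_{i,1},w_{i,2})=\Var f_i$, $\partial_if_i=1-f_i^2$, $\partial_i^2U\le y/\gamma$ and $N^{-1}\sum_i\E f_i^2=p$. The lower bound in~\eqref{eq:CRBL} and Jensen's inequality give $D\ge\gamma(1-p)^2/y$.
\end{proof}

The same ingredients prove~\eqref{eq:learn}. Comparing $Z$ with the term in which all students equal the teacher gives $\av{H(\w_1)}\le TN\log2$. The lower-tail estimate used in (b), with a union bound over the $2^N$ configurations, gives $H(\w)\ge\E H(\w)-2\sqrt{MN}$ for all $\w$ w.h.p. Now apply~\eqref{eq:meanV}.

\section{Cavity analysis of a replica symmetric class}\label{app:cavity}

\subsection{Reweighting and projections}

\begin{lemma}\label{lem:tilt}
Let $\av{\cdot}=\av{\cdot\,W}_0/\av{W}_0$, where $W>0$ and $\av{W^2}_0$, $\av{W^{-1}}_0$ are bounded in probability. Consider a bounded function of finitely many independent samples. On any sequence of events of the data, its variance tends to zero in probability under one measure if and only if it does under the other. In that case the difference of its two means also tends to zero.
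\end{lemma}

\begin{proof}
We have $1/\av W_0\le\av{W^{-1}}_0$. For any set $B$ of configurations, Cauchy-Schwarz gives
\[
\av{1_B}^2\le\av{W^2}_0\av{W^{-1}}_0^2\,\av{1_B}_0,\qquad\av{1_B}_0^2\le\av W_0\av{W^{-1}}_0\,\av{1_B}.
\]
Apply this to the product measures, with $B$ the set on which the function deviates from one of its means by a fixed amount.
\end{proof}

Let $\bm a^1,\dots,\bm a^k\in[-1,1]^n$ be functions of a sample from a measure $\av\cdot_0$, with $k$ fixed and $n\to\infty$. A tilde denotes an independent sample. We call these vectors \emph{pure} if the variances of all the overlaps $\bm a^j\cdot\bm a^l/n$ and $\bm a^j\cdot\tilde{\bm a}^j/n$ tend to zero. Put $\bm b^j=\bm a^j-\av{\bm a^j}_0$ and $K_{jl}=\av{\bm b^j\cdot\bm b^l}_0/n$. The next lemma is a version of the projection theorem of Diaconis and Freedman~\cite{DF}.

\begin{lemma}\label{lem:proj}
Suppose the vectors are pure. Let $\et\in\{\pm1\}^n$ be independent of the measure, and either uniform, or uniform given its sum with $\et\cdot\bm1/\sqrt n$ tight. Put $Y=(\et\cdot\bm b^j/\sqrt n)_j$ and let $G\sim\mathcal N(0,K)$. For every bounded Lipschitz $f$, and every observable $|A|\le1$ not depending on $\et$,
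\[
\av{A\,f(Y)}_0-\av A_0\,\E f(G)\to0\quad\text{in probability.}
\]
The same holds jointly for two independent vectors $\et$, with two independent copies of $G$.
\end{lemma}

\begin{proof}
Let $C_j$ be the covariance matrix of $\bm a^j$. Since $\Var(\bm a^j\cdot\tilde{\bm a}^j)\ge\operatorname{Tr}C_j^2$, we have $\|C_j\|=o(n)$. Thus $\bm b^j\cdot\bm e/n\to0$ in mean square for any fixed $\bm e\in[-1,1]^n$, and therefore $\bm b^j\cdot\bm b^l/n-K_{jl}\to0$. Also $\av{(\bm b^j\cdot\tilde{\bm b}^l)^2}_0=\operatorname{Tr}C_jC_l=o(n^2)$.

Let $\et$ be uniform. For all pairs of samples outside a set of vanishing measure, the central limit theorem shows that $(Y,\tilde Y)$ is close in law to two independent copies of $G$. With $f_0=f-\E f(G)$ we get $\E_{\et}\av{Af_0(Y)}_0^2=\av{A\tilde A\,\E_{\et}f_0(Y)f_0(\tilde Y)}_0\to0$.

A vector with a prescribed sum of order $\sqrt n$ is obtained from a uniform vector $\et^\circ$ by reversing $O(\sqrt n)$ entries, chosen at random among those of the surplus sign. The average of $\bm b^j$ over all entries of that sign is $(\bm b^j\cdot\bm1\pm\bm b^j\cdot\et^\circ)/(n\pm\bm1\cdot\et^\circ)\to0$. The sum of $\bm b^j$ over the chosen entries thus has mean $o(\sqrt n)$ and variance $O(\sqrt n)$, so $Y$ changes by a vanishing amount. The argument for two vectors is identical.
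\end{proof}

In all our applications $Y$ has uniformly sub-Gaussian tails, by Hoeffding's inequality with or without replacement. By truncation and approximation, the lemma then extends to continuous $f$ of at most exponential growth. It also allows a translation of $Y$ by a tight random vector, and a jump of $f$ in a coordinate whose variance $K_{jj}$ is bounded below.

\subsection{The hypothesis to be refuted}

Suppose that~\eqref{eq:main} fails for some $y\ge C$. Then along a subsequence, to which we restrict, the law of $\cV_N$ converges to a law with an atom of mass $\pi_0>0$ at zero. If $\varepsilon_N\to0$ slowly enough, $\PP(\cV_N\le\varepsilon_N)\to\pi_0$. Replacing $\varepsilon_N$ by a larger null sequence changes this event by vanishing probability. Let $\cP$ be its intersection with the event of Lemma~\ref{lem:apriori}. On $\cP$ the vectors $\w_1,\dots,\w_y$ are pure.

From now on $o(1)$ denotes a quantity that tends to zero in probability on $\cP$, and ``w.h.p. on $\cP$'' has the corresponding meaning. The event $\cP$ is symmetric in the patterns and in the sites. So a bounded error that is $o(1)$ for one pattern or site, or for one pair of them, is also $o(1)$ on average over all of them.

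Each cavity measure below satisfies the assumptions of Lemma~\ref{lem:tilt}. Let $\cV_N^0$ be its overlap variance. By that lemma $\cV_N^0=o(1)$, and conversely $\cV_N\to0$ in probability on any event where $\cV^0_N\to0$. For a slow enough null sequence $\varepsilon'_N$, the event $\cP^0=\{\cV^0_N\le\varepsilon'_N\}$ therefore satisfies
\begin{equation}
\PP(\cP\,\triangle\,\cP^0)\to0,\label{eq:P0}
\end{equation}
and it depends only on the cavity data. We apply Lemma~\ref{lem:proj} conditionally on those data.

\subsection{Removing patterns}

Let $X_\mu=\et^\mu\cdot\av{\w_1}_{\setminus\mu}/\sqrt N$, where the average is taken without pattern $\mu$. Call a pattern \emph{marginal} if its first $N-1$ entries sum to zero, so that its last entry is $+1$. With $a=\sqrt{1-p}$ and $\zeta$ standard Gaussian, define
\[
g(x)=\beta^{-1}\log\E\,e^{-\beta V(x+a\zeta)}.
\]
Under $P_X$, the variable $x$ has density proportional to $\exp[-(x-X)^2/(2D)+bg(x)]$. Given $x$, the $\Delta_u$ are independent, and
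\[
g'(x)=\E[\theta(\Delta_u)\mid x]>0,\qquad g''(x)=a^{-2}\Cov(\theta(\Delta_u),\Delta_u\mid x)<0.
\]
The second inequality holds because $\theta$ is nonincreasing and nonconstant. By~\eqref{eq:CRBL}, $\Var(\Delta_u\mid x)\le a^2$, so $|g''|\le1/a\le C$. Both $g'$ and $g''$ are jointly continuous in $(x,a,\beta)$, including at $\beta=0$. On any bounded interval of $x$ they are therefore bounded away from zero, uniformly in $c\le a\le1$ and $0\le\beta\le\beta_1$. We write $\E_X$ and $\Var_X$ for moments under $P_X$.

\begin{lemma}\label{lem:pattern}
(a) Up to $o(1)$, the Gibbs law of $((\Delta_u^1)_u,(\Delta_u^2)_u)$ is $P_{X_1}\otimes P_{X_2}$. This remains true if patterns $1$ and $2$ are conditioned to be marginal.

(b) W.h.p. on $\cP$, at least $3M/4$ patterns have $|X_\mu|\le3$.

(c) We have $-1/D\le\Lambda''\le0$. W.h.p. on $\cP$, for all $|X|\le3$,
\begin{equation}
\E_Xg'(x)\ge c,\qquad\Var_Xg'(x)\ge c/y,\qquad\Lambda''(X)\le-c\,b.\label{eq:three}
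\end{equation}
\end{lemma}

\begin{proof}
(a) Let $\av\cdot_0$ be the measure without patterns $1$ and $2$. Their weight $W$ is at most $1$. Since $V(\Delta)\le V(0)+|\Delta|$ and the stabilities are sub-Gaussian, $\E\av{W^{-1}}_0$ is bounded, with or without the conditioning. By Lemma~\ref{lem:tilt}, on $\cP$ the students are pure under $\av\cdot_0$, with $K_{uv}=D+(1-p)\delta_{uv}+o(1)$.

The covariance matrix $C_0$ of $\w_1$ under $\av\cdot_0$ has norm $o(N)$, so
\begin{equation}
|\av{\w_1}-\av{\w_1}_0|\le\|C_0\|^{1/2}\av{W^2}_0^{1/2}/\av W_0=o(\sqrt N).\label{eq:means}
\end{equation}
The same holds for $\av{\w_1}_{\setminus\mu}$ with $\mu=1,2$. As $\et^\mu$ is independent of $\av{\w_1}_{\setminus\mu}$ and $\av{\w_1}_0$, we get $X_\mu=\et^\mu\cdot\av{\w_1}_0/\sqrt N+o(1)$, and this is tight. By Lemma~\ref{lem:proj}, the two vectors $(\Delta_u^\mu-X_\mu)_u$ are asymptotically independent $\mathcal N(0,K)$ under $\av\cdot_0$. For marginal patterns we apply it to the first $N-1$ coordinates, the last being negligible. Reweighting by $W$ proves (a).

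(b) Let $f(X)=\min(1,X^2/9)$ and $\bar f=\E_{\et}f(\et\cdot\av{\w_1}/\sqrt N)$, where $\et$ is a fresh pattern. Then $\bar f\le1/9$. By~\eqref{eq:means}, $f(X_1)-\bar f$ and $f(X_2)-\bar f$ are within $o(1)$ of two bounded variables that are independent and centered given the other patterns. Replacing $\cP$ by $\cP^0$ gives $\E[1_{\cP}(f(X_1)-\bar f)(f(X_2)-\bar f)]\to0$. Hence $M^{-1}\sum_\mu f(X_\mu)=\bar f+o(1)$, which implies (b).

(c) Put $\kappa=bD$. Differentiating~\eqref{eq:Lambda} gives $\Lambda''=(\Var_Xx-D)/D^2\ge-1/D$. Integration by parts and~\eqref{eq:CRBL} give $\Var_Xx\le D\le1$ and
\begin{equation}
\E_Xx=X+\kappa\,\E_Xg',\qquad\Var_Xg'\ge\frac{D\,(\E_Xg'')^2}{1+\kappa\,\E_X|g''|},\qquad\Lambda''(X)\le-b\,\E_X\frac{|g''|}{1+\kappa|g''|}.\label{eq:onedim}
\end{equation}

We next bound $\kappa$. By Lemma~\ref{lem:apriori}(a), $M^{-1}\sum_\mu\av{\Delta_1^\mu}^2\le C$. So for a constant $L$, at most $M/4$ patterns have $\av{\Delta^\mu_1}>L-1$. By (a) and (b), w.h.p. on $\cP$ there is an $X\in[-3,3]$ with $\E_X\Delta_1\le L$. Since $\E[\Delta_1\mid x]=x+a^2\beta g'(x)\ge x$, this $X$ has $-3\le\E_Xx\le L$. By Chebyshev's inequality, $x\in[-5,L+2]$ with probability at least $3/4$, and so $\E_Xg'\ge c$. The first identity in~\eqref{eq:onedim} now gives $c\kappa\le L+3$, that is, $\kappa\le C$.

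For every $|X|\le3$, the same identity and $0<g'\le1$ show that $x\in[-5,5+C]$ with probability at least $3/4$. On this interval $g'$ and $|g''|$ are bounded below. Together with $D\ge c/y$, this turns~\eqref{eq:onedim} into~\eqref{eq:three}.
\end{proof}

\subsection{Removing a site}

\begin{lemma}\label{lem:site}
Up to $o(1)$, the Gibbs law of $(\bm\sigma_{N-1},\bm\sigma_N)$ is a product whose second factor is $\mathrm{CW}_{\Gamma,h}$. The parameters depend on the data, and for a constant $c_*>0$ they satisfy
\[
\Gamma\ge\gamma+c_*\beta^2-o(1),\qquad\liminf_N\PP\big(\cP\cap\{|h|\le1/y\}\big)\ge c\,\pi_0/b.
\]
\end{lemma}

\begin{proof}
Condition on the first $N-1$ columns of $\Xi$. They determine the set $\cS$ of marginal patterns, and $|\cS|/\sqrt N\to\alpha\sqrt{2/\pi}$ in probability. The last entries $\eta_N^\mu$ equal $+1$ on $\cS$, and are independent uniform signs elsewhere. Define
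\[
V^\sharp(t)=\tfrac12\big[V(t-N^{-1/2})+V(t+N^{-1/2})\big],\qquad\theta^\flat(t)=\tfrac{\sqrt N}2\big[V(t-N^{-1/2})-V(t+N^{-1/2})\big]\in[0,1].
\]
Then $V(t\pm N^{-1/2})=V^\sharp(t)\mp\theta^\flat(t)/\sqrt N$ exactly. Let $\av\cdot_0$ be the measure~\eqref{eq:gibbs} on the first $N-1$ sites with cost $V^\sharp$, with $\bm\sigma_N$ independent and uniform. Let $\vartheta^\mu_u$ be $\theta^\flat$ evaluated at $N^{-1/2}\sum_{i<N}\eta_i^\mu w_{i,u}$. The full measure is obtained with the weight
\[
W=\exp\Big[\frac{\gamma y}2m_N^2+\beta\sum_uw_{N,u}\Phi_u\Big],\qquad\Phi_u=\frac1{\sqrt N}\sum_{\mu\notin\cS}\eta^\mu_N\vartheta^\mu_u+\frac1{\sqrt N}\sum_{\mu\in\cS}\vartheta^\mu_u.
\]
The first sum is sub-Gaussian and the second is w.h.p. bounded, so Lemma~\ref{lem:tilt} applies.

Under $P_X$ the stabilities have bounded densities, locally uniformly in $X$. Lemma~\ref{lem:pattern}(a) therefore gives $\av{|\vartheta_u^\mu-\theta(\Delta_u^\mu)|}=o(1)$, also for the perceptron rule. It further shows that the variables $\vartheta$ of two distinct patterns are asymptotically independent under $\av\cdot$. Expanding each variance as a sum over pairs of patterns, we see that the vectors $(\vartheta_u^\mu)_{\mu\notin\cS}$ are pure under $\av\cdot$.

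The second sum in $\Phi_u$ concentrates too. Two given patterns are marginal with probability $O(1/N)$, so the conditional statement in Lemma~\ref{lem:pattern}(a) gives
\[
\E\Big[1_{\cP}\Var\Big(\frac1{\sqrt N}\sum_{\mu\in\cS}\vartheta_u^\mu\Big)\Big]\le\frac C{\sqrt N}+C\,\E\big[1_{\cP}|\Cov(\vartheta_u^1,\vartheta_u^2)|\ \big|\ 1,2\in\cS\big]\to0.
\]

By Lemma~\ref{lem:tilt}, both facts hold under $\av\cdot_0$, with the same mean overlaps up to $o(1)$. Put $\hat K_{uv}=N^{-1}\sum_{\mu\notin\cS}\Cov_0(\vartheta_u^\mu,\vartheta_v^\mu)$ and $\hat Q=N^{-1}\sum_{\mu\notin\cS}\av{\vartheta^\mu_1}_0^2$. Lemma~\ref{lem:pattern} yields
\[
\hat K_{12}=\frac1N\sum_\mu\Var_{X_\mu}g'+o(1)\ge\frac{c_*}y-o(1),\qquad\hat Q=\frac1N\sum_\mu(\E_{X_\mu}g')^2+o(1)\ge c-o(1).
\]

Now apply Lemma~\ref{lem:proj} to the last column, with $A$ the indicator of a value of $\bm\sigma_{N-1}$. Set $h=\beta\av{\Phi_u}_0$, which does not depend on $u$. For every $\bm\sigma\in\{\pm1\}^y$,
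\[
\av{A\,e^{\beta\bm\sigma\cdot\bm\Phi}}_0=e^{h\sum_u\sigma_u}\Big[\av A_0\,e^{\beta^2\bm\sigma\cdot\hat K\bm\sigma/2}+o(1)\Big].
\]
By symmetry, $\bm\sigma\cdot\hat K\bm\sigma$ equals $\hat K_{12}(\sum_u\sigma_u)^2$ plus a constant. This proves the product form, with $\Gamma=\gamma+y\beta^2\hat K_{12}$.

Given the first $N-1$ columns, $h/\beta$ is a constant in $[0,|\cS|/\sqrt N]$ plus a sum of independent centered terms of size at most $N^{-1/2}$. Their total variance is $\hat Q$, which lies in $[c,C]$ w.h.p. on $\cP^0$. By the Berry-Esseen theorem, the conditional probability that $|h/\beta|\le1/b$ is then at least $c/b-O(N^{-1/2})$. Integrate over $\cP^0$ and use~\eqref{eq:P0}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rsb}}\label{app:rsb}

Take $c_*$ from Lemma~\ref{lem:site} with $\beta_1=\beta$ and $\gamma_1=1$, and set $\gamma_*=\max(1/2,\,1-c_*\beta^2/4)$. For $\gamma_*\le\gamma\le1$ put $\Gamma_0=1+c_*\beta^2/4$. For $\gamma>1$ put $\Gamma_0=(1+\gamma)/2$, and use $\gamma_1=\gamma$ and $\beta_1=1/T_0$ with any $T_0\le T$. We continue to assume that~\eqref{eq:main} fails. In both cases $\Gamma\ge\Gamma_0>1$ w.h.p. on $\cP$.

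\subsection{Many sites are contested}

The Curie-Weiss model is ordered at coupling $\Gamma_0$. Hence there are $\ell>0$ and $y_1$, depending only on $\Gamma_0$, such that $\mathrm{CW}_{\Gamma_0,0}(|m|\ge\ell)\ge1/2$ for $y\ge y_1$. This probability increases with $\Gamma$. A field $|h|\le1/y$ changes probabilities by at most a factor $e^2$. So for $\Gamma\ge\Gamma_0$ and $|h|\le1/y$, each of the events $m\ge\ell$ and $m\le-\ell$ has probability at least $e^{-2}/4$.

For two independent classes define
\[
s_i=\operatorname{sign}(m_i-m_i')\,1\{|m_i-m'_i|\ge\ell\},\qquad\rho=\av{|\bm s|^2}/N,\qquad r=\av{\bm s\cdot\w_u}/N.
\]
Exchanging the classes changes the sign of $\bm s$. Therefore $\av{\bm s}=0$ and $r=(2N)^{-1}\sum_i\av{s_i(m_i-m'_i)}\ge\ell\rho/2$. By symmetry in the sites and Lemma~\ref{lem:site}, there is a constant $c_2\in(0,1)$ such that
\begin{equation}
\liminf_N\E[1_{\cP}\,\rho]=\liminf_N\E[1_{\cP}\av{s_N^2}]\ge2c_2\,\pi_0/b.\label{eq:many}
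\end{equation}

\subsection{Few sites are contested}

Regard the pair of classes as one sample, carrying the vectors $\bm s,\w_u,\w'_u$. Each of their overlaps, within a sample or between two samples, is an average over $i$ of a bounded function of at most four copies of $\bm\sigma_i$. By Lemma~\ref{lem:site}, distinct sites are asymptotically independent, so all these overlaps concentrate. By Lemma~\ref{lem:tilt} they concentrate at the same values under the measure $\av\cdot_0$ without pattern $\mu$.

Put $Z_\mu=\et^\mu\cdot\bm s/\sqrt N$. By Lemma~\ref{lem:proj}, under $\av\cdot_0$ the variable $Z_\mu$ and the stabilities $\Delta^\mu_u,\Delta'^\mu_u$ of the two classes are asymptotically jointly Gaussian. The two classes are independent. The variable $Z_\mu$ has mean $0$, variance $\rho$, covariance $r$ with each $\Delta^\mu_u$, and covariance $-r$ with each $\Delta'^\mu_u$.

Tilting this Gaussian law by $e^{tZ_\mu}$ shifts the stabilities of the two classes by $tr$ and $-tr$. After restoring the weight of pattern $\mu$ in both classes, the moment generating function of $Z_\mu$ is therefore
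\[
\exp\big[t^2\rho/2+\Lambda(X_\mu+tr)+\Lambda(X_\mu-tr)-2\Lambda(X_\mu)\big].
\]
Its second derivative at zero gives
\begin{equation}
\av{Z_\mu^2}=\rho+2r^2\Lambda''(X_\mu)+o(1).\label{eq:key}
\end{equation}
If $W\le1$ is the weight of the pattern in one class, then $\av{Z_\mu^2}\le\av{Z_\mu^2}_0\av{W^{-1}}_0^2$, which is bounded in $L^2$. The error in~\eqref{eq:key} is thus uniformly integrable on $\cP$ and may be averaged over $\mu$. Lemma~\ref{lem:pattern}(b,c) and $r\ge\ell\rho/2$ give
\[
\frac1M\sum_\mu\av{Z_\mu^2}\le\rho-c\,b\,\ell^2\rho^2+o(1).
\]

On the other hand, $|\bm s|^2/N$ concentrates at $\rho$. By Lemma~\ref{lem:apriori}(b), the left side is at least $\rho-\varphi(\rho)-o(1)$. Hence
\begin{equation}
\rho^{3/2}\Big[c\,b\,\ell^2\sqrt\rho-C\sqrt{\log(2e/\rho)}\Big]\le o(1).\label{eq:few}
\end{equation}
The bracket increases with $\rho$. At $\rho=c_2/b$ it equals $c\ell^2\sqrt{c_2b}-C\sqrt{\log(2eb/c_2)}$, which is positive for all $b\ge b_0$. Here $b_0\ge1$ depends only on $\ell$ and the constants. For $b\ge b_0$, Eq.~\eqref{eq:few} forces $\rho<c_2/b$ w.h.p. on $\cP$. Then $\limsup_N\E[1_{\cP}\rho]\le c_2\pi_0/b$, which contradicts~\eqref{eq:many}.

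This proves~\eqref{eq:main} for $y\ge\max(C,y_1,b_0T)$. When $\gamma>1$, the numbers $C,y_1,b_0$ depend only on $V,\alpha,\gamma,T_0$, so this threshold is at most a constant times $T$.

\subsection{Relaxation time}

Let $\Var_{i,u}$ denote the variance over $w_{i,u}$ given all other weights. Then $t_{\rm rel}$ is the best constant in
\begin{equation}
\Var f\le t_{\rm rel}\sum_{i,u}\av{\Var_{i,u}f}.\label{eq:poincare}
\end{equation}
The same constant serves for two independent classes, by tensorization. Each of the two overlaps in $\cV_N$ depends on $2N$ weights, and each weight contributes at most $N^{-2}$ to the sum. Thus
\begin{equation}
\cV_N\le4t_{\rm rel}/N,\label{eq:Vt}
\end{equation}
and~\eqref{eq:slow} follows from~\eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:rs}}\label{app:rs}

We use the following result of Anari, Jain, Koehler, Pham and Vuong~\cite[Theorem 2]{AJKPV}. There are absolute constants $A,B>0$ with this property. Let $F:\{\pm1\}^N\to\mathbb R$, and suppose the Hessian of its multilinear extension has norm at most $t\le A$ at every vertex. Then the measure proportional to $e^F$ satisfies $\Var f\le(1+Bt)\sum_i\E\Var_if$.

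We first bound this Hessian for $H$. Its diagonal vanishes. For $i\ne j$, Taylor's formula gives
\[
\partial_i\partial_jH(\w)=\frac1N\sum_\mu\eta_i^\mu\eta_j^\mu\Big[V''(\Delta^\mu)-V'''(\Delta^\mu)\frac{\eta_i^\mu w_i+\eta_j^\mu w_j}{\sqrt N}+O(N^{-1})\Big].
\]
Up to bounded diagonal matrices, the first term is $N^{-1}\Xi^\top\operatorname{diag}(V'')\,\Xi$ and the second is $-(\w\bm k^\top+\bm k\w^\top)$, where $\bm k=N^{-3/2}\Xi^\top(V'''(\Delta^\mu))_\mu$. The remainder has entries $O(1/N)$. On the event $\|\Xi\|^2\le CN$ we have $|\bm k|=O(N^{-1/2})$, so all three terms have bounded norm, uniformly in $\w$.

An external field does not change the Hessian. For small $\beta$, each student's conditional law given $\bm z$ in~\eqref{eq:HS} therefore satisfies the above inequality with constant $\lambda=1+C\beta$. So does the conditional law of the class, which is a product. This settles $\gamma=0$. Taking $f$ linear also shows that $\Cov(\w_u\mid\bm z)\le\lambda I$.

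For $0<\gamma<1$ we follow the argument of Bauerschmidt and Bodineau~\cite{BB}. Choose $T_1$ so large that $\gamma\lambda\le(1+\gamma)/2$ for $T\ge T_1$. Then $\nabla^2U\ge y(1/\gamma-\lambda)I$ is positive. For a function $f$ of the class, let $\bar f(\bm z)=\E[f\mid\bm z]$. Its gradient is $\Cov(f,\sum_u\w_u\mid\bm z)$, so $|\nabla\bar f|^2\le y\lambda\Var(f\mid\bm z)$. In the upper bound of~\eqref{eq:CRBL} the factors of $y$ cancel, and
\[
\Var f=\E\Var(f\mid\bm z)+\Var\bar f\le\frac{\E\Var(f\mid\bm z)}{1-\gamma\lambda}\le\frac\lambda{1-\gamma\lambda}\sum_{i,u}\E\Var_{i,u}(f\mid\bm z).
\]
Dropping the conditioning on $\bm z$ can only increase each expected variance. By~\eqref{eq:poincare}, $t_{\rm rel}\le2\lambda/(1-\gamma)$ for every $y$. The bound on $\cV_N$ follows from~\eqref{eq:Vt}.\qed

\end{document}
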